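# Interval-based Synthesis: the Decidability Border over Finite Orders and the Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the synthesis game of Montanari and Sala, two players label the intervals of a growing linear order with proposition letters and with temporal requests, which must turn out to be correct. The decidability status of this game was known for a few fragments of Halpern and Shoham's interval logic HS. We determine it for all 4095 fragments given by a set of modalities, for strict intervals and with the starting point of the specification chosen by the system. Over finite linear orders, synthesis is decidable exactly for the fragments of $A\bar AL\bar L$, $AB\bar BL$, and $E\bar EL\bar L$. Over $\mathbb N$, it is decidable exactly for the fragments of $AL$, $\bar AL\bar L$, $B\bar B$, $\bar BL$, and $E\bar EL\bar L$. In particular, synthesis for the neighborhood logic $A\bar A$ is decidable over finite orders and undecidable over $\mathbb N$. Both problems are undecidable for $B\bar L$, whose satisfiability problem is NP-complete.

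## 1 Introduction

Church's problem [6] asks whether a specification can be met against every behavior of an environment. It was solved for monadic second-order logic by Büchi and Landweber [5], and it has since been studied for point-based temporal logics, both qualitative [13] and metric [4].

Montanari and Sala [11, 12] formulated the problem for the interval logic HS [8]. They showed that synthesis for $AB\bar B$ is decidable over finite linear orders, even with an equivalence relation on points. They also showed that it is undecidable for $A\bar AB\bar B$ over finite orders and for $AB\bar B$ over $\mathbb N$. For satisfiability, the status of every fragment of HS over these orders is known [2, 3]. No such classification was available for synthesis, and the results of [11, 12] for non-terminating systems are all negative.

In this paper, we give the classification for both kinds of order. It differs substantially from the one for satisfiability. The modality $\bar L$ (*earlier*) can be added to $B\bar B$ without taking satisfiability out of NP, but together with $B$ it makes synthesis undecidable. The mirror image of that logic has a decidable synthesis problem. Over $\mathbb N$, there are five maximal decidable fragments, and $\bar BL$ is one of them although $BL$ is undecidable.

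We borrow from [11] the device by which the environment prevents an event from happening twice in one round. Letting a player interrupt a simulation to have it checked is a standard technique, and so is the use of well-quasi-orders in monotonic games [1, 11]. Most of our games are not monotonic in the number of time points, and further arguments are needed. The main one is an analysis of automaton runs that are built in an order chosen by an adversary (Lemmas 2 and 4).

Sections 2 and 3 define the logic and the game. Section 4 states the classification and gives the reductions. Sections 5 and 6 give the decision procedures.

## 2 The logic HS and its fragments

The temporal domain is $\mathbb N$ or a prefix $\{0,\dots,n\}$. An *interval* is a pair $[x,y]$ with $x<y$ (strict semantics). *Row* $y$ is the set of intervals ending at $y$, and *column* $x$ is the set of those starting at $x$.

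Formulas are built from proposition letters by Boolean connectives and modalities $\langle R\rangle$. The formula $\langle R\rangle\psi$ holds at $[x,y]$ if $\psi$ holds at some $[u,v]$ as follows.

| $A$ | $L$ | $B$ | $E$ | $D$ | $O$ |
|---|---|---|---|---|---|
| $u=y$ | $u>y$ | $u=x,\ v<y$ | $u>x,\ v=y$ | $x<u,\ v<y$ | $x<u<y<v$ |

Each relation $R$ has an inverse $\bar R$, and $[R]\psi$ stands for $\neg\langle R\rangle\neg\psi$. A *fragment* is a nonempty set of these twelve modalities. We list $L$ and $\bar L$ even when they are definable, because rewriting a formula may change the game defined below.

**Theorem 1** ([2, 3], see also [9]). *If a fragment is contained neither in $A\bar AB\bar BL\bar L$ nor in $A\bar AE\bar EL\bar L$, then its satisfiability problem is undecidable over finite linear orders and over $\mathbb N$.*

## 3 The synthesis problem for HS fragments

Let $\Sigma^T$ consist of the letters of a formula $\varphi$ and of its *requests*, that is, its subformulas $\langle R\rangle\psi$. A *label* is a subset of $\Sigma^T$. Every subformula of $\varphi$ is a Boolean combination of members of $\Sigma^T$, so it is true or false under each label.

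A labeling of the intervals is *truthful* if each request $\langle R\rangle\psi$ belongs to the label of $I$ exactly when the label of some $R$-successor of $I$ satisfies $\psi$. By induction, such a labeling agrees with the semantics.

**Definition 1.** An instance is a pair $(\varphi,\Sigma_\square)$ with $\Sigma_\square\subseteq\Sigma^T$. In round $y=1,2,\dots$, Spoiler picks the intervals of row $y$ one at a time, in any order. With each he gives an *input*, a subset of $\Sigma_\square$. Duplicator at once completes it to a label by adding members of $\Sigma^T\setminus\Sigma_\square$. Once in the play, just before some round $x+1$, she may name $x$ as the *origin*.

A labeling is *successful* if it is truthful and some label in the column of the origin satisfies $\varphi$. The *finite synthesis* problem asks whether Duplicator can force a successful labeling of $\{0,\dots,n\}$ at the end of some round $n$. The *$\mathbb N$-synthesis* problem asks whether she can force a successful labeling of $\mathbb N$.

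This is the game of [11], with three conventions that make it suitable for arbitrary fragments. Intervals are strict, as in [2, 3]. The requests are those occurring in $\varphi$. Finally, Duplicator chooses the origin, because most modalities see nothing from the first interval. With these conventions, the case $\Sigma_\square=\emptyset$ is exactly satisfiability.

In [11], $\varphi$ is evaluated at the first interval. Our decision procedures also apply if $\varphi$ is required at $[0,1]$. So do our reductions for $AE$, $A\bar E$, $AB$, $A\bar B$, $BL$, $A\bar L$, and $A\bar A$, in which Duplicator, when she wins, satisfies $\varphi$ there.

We will repeatedly use an auxiliary game. An *ordered automaton* has states $0,\dots,H$, with $H\ge1$, and finitely many transitions. Each transition has a source $p$, a target $q\ge p$, a *color*, and an input.

**Definition 2.** The *run game* is played on a nonempty word of colors. Spoiler repeatedly picks a free position and an input. Duplicator assigns to the position a transition with its color and that input. She wins if the result is a run from $0$ to $H$.

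An ordered automaton with inputs $0,1$ can be encoded with a single modality $R$. We use a letter $s$ of Spoiler for the input and letters $r_1,\dots,r_H$ of Duplicator. A label has source $p$ and target $q$ if, among the $r_j$ and $\langle R\rangle r_j$, it contains exactly:

- for $R\in\{B,E,\bar E\}$, the requests with $j\le p$ and the letters with $j\le q$;
- for $R=\bar B$, the letters with $j>p$ and the requests with $j>q$.

Let $\mathit{tr}$ say that the label describes a transition with input $s$. Along consecutive labels satisfying $\mathit{tr}$, truthfulness makes each target equal to the next source. Here columns are read by increasing rows, and rows are read from left to right for $\bar E$ and from right to left for $E$.

With $B$, the run in a column starts at $0$. With $\bar B$, it may start anywhere. In the latter case Duplicator is truthful if she continues the run forever, or if she *closes* it by a label with the requested letters and no requests.

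## 4 The complete picture: undecidability reductions

Our main result is the following.

**Theorem 2.** *The status of the two synthesis problems of Definition 1 is as follows.*

| Fragments | Number | Finite synthesis | $\mathbb N$-synthesis |
|---|---|---|---|
| contained in $AL$, $\bar AL\bar L$, $B\bar B$, $\bar BL$, or $E\bar EL\bar L$ | 25 | decidable | decidable |
| the others contained in $A\bar AL\bar L$ or $AB\bar BL$ | 14 | decidable | undecidable |
| all remaining ones | 4056 | undecidable | undecidable |

The proof is assembled at the end of Section 6. In the reductions, Spoiler controls only the letters $s$, $\mathit{stop}$, and $\mathit{hold}$.

Requests for $\bar A$, $\bar L$, and $B$ depend only on earlier rows, so Duplicator can always announce them correctly. In particular, replacing $\langle\bar L\rangle$ by the equivalent $\langle\bar A\rangle\langle\bar A\rangle$ does not change the winner of these instances.

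### 4.1 Counter machines in columns

A *counter machine* has a finite set of instructions, a successor relation on them, a set of accepting instructions, and an initial instruction $\delta_0$. Each instruction carries an operation $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{zero}_i$, or $\mathrm{nop}$. We assume that $\delta_0$ is a $\mathrm{nop}$ with no predecessor.

Runs start at $\delta_0$ with all counters zero. In an *exact* run, $\mathrm{dec}_i$ requires counter $i$ to be positive and $\mathrm{zero}_i$ requires it to be zero. In a *faulty* run, counters may in addition increase at any time.

**Theorem 3** ([10]; [7, Theorem 2.9]). *It is undecidable whether some exact run reaches an accepting instruction. It is also undecidable whether some infinite faulty run is accepting, that is, visits accepting instructions infinitely often.*

The instructions of any faulty run can also be executed *lazily*: the only fault is that decrementing zero yields zero.

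With a machine we associate its *column automaton*, which has a single color. Besides $0$, its states are triples consisting of an instruction, an *age* in $\{1,\dots,5\}$, and a *status*. The status is *kept* or a pair $(b,j)\in\{0,1\}\times\{1,\dots,5\}$.

From $0$ the automaton moves to any state $(\delta,1,\mathit{kept})$. Every other transition preserves the instruction and $b$, and increases the age and $j$ by one, up to 5. If the instruction is an increment, such a transition may also turn *kept* into $(b,1)$, where $b$ is the input. We call this a *removal*. The only cycles are loops, so the automaton can be ordered.

Let $\mathit{init}$ say that the target is $(\delta_0,1,\mathit{kept})$, and let $\mathit{acc}$ say that its instruction is accepting. A set of nonzero states is *consistent* if it contains none of the following pairs:

1. states of ages 2 and 1, where the instruction of the second is not a successor of that of the first;
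2. states with statuses $(0,1)$ and $(1,1)$;
3. a state of age 1 whose operation is not $\mathrm{dec}_i$, and an $\mathrm{inc}_i$-state with a status $(b,1)$;
4. a $\mathrm{zero}_i$-state of age 1 and a kept $\mathrm{inc}_i$-state.

Spoiler's *switching strategy*, taken from [11], is to play $s=0$ in each round until a removal occurs, and $s=1$ for the rest of the round.

**Lemma 1.** *Suppose that, from some column on, every column carries a run from $0$. Among these columns, let the number of kept $\mathrm{inc}_i$-columns represent counter $i$.*

*(a) Duplicator can reproduce any exact or lazy run, one instruction per column, so that the set of states after each round is consistent.*

*(b) If Spoiler switches, the first instruction is $\delta_0$, and these sets are consistent, then the instructions form a faulty run. It is exact if every decrement is accompanied by a removal.*

*Proof.* For (a), at each $\mathrm{dec}_i$ she removes one kept $\mathrm{inc}_i$-column if there is one. For (b), item 1 enforces the successor relation, item 2 allows at most one removal per round, item 3 ties that removal to the right decrement, and item 4 enforces the zero tests. ∎

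### 4.2 $\bar L$ or $\bar A$ together with $B$ or $\bar B$

We reduce from exact reachability. We may assume that accepting instructions are $\mathrm{nop}$s that succeed themselves. Encode the column automaton with $B$ or $\bar B$.

Let $\mathrm{first}(\theta)$ be the first row in which $\theta$ holds somewhere. Then $\langle\bar L\rangle\theta$ holds in column $x$ iff $\mathrm{first}(\theta)<x$, so it first holds in row $\mathrm{first}(\theta)+2$. Moreover,
$$\mathrm{eq}(\theta,\theta')=\langle\bar L\rangle\langle\bar L\rangle\theta\wedge[\bar L](\langle\bar L\rangle\theta\leftrightarrow\langle\bar L\rangle\theta')$$
holds in column $x$ iff $\mathrm{first}(\theta)=\mathrm{first}(\theta')\le x-3$.

Take a new letter $\mathit{show}$ and consider the sets of nonzero states
$$S=\{p:\mathrm{eq}(\mathit{stop}\wedge\mathit{source}{=}p,\ \mathit{stop})\},\qquad S'=\{p:\mathrm{eq}(\mathit{show}\wedge\mathit{target}{=}p,\ \langle\bar L\rangle\mathit{stop})\}.$$
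Let $\mathit{audit}$ be the Boolean combination of these formulas stating that:

- $S$ is consistent;
- $S'$ contains states of ages 1, 2, 3, and 4;
- if $S'$ contains a $\mathrm{dec}_i$-state of age 4, then it contains an $\mathrm{inc}_i$-state of age 5 with a status $(b,4)$.

The specification is
$$[\bar L]\mathit{tr}\wedge\mathrm{eq}(\mathit{init},\top)\wedge\big((\langle\bar L\rangle\langle\bar L\rangle\mathit{acc}\wedge\neg\langle\bar L\rangle\mathit{stop})\vee\mathrm{eq}(\mathit{stop},\top)\vee\mathit{audit}\big).$$

Suppose that an exact run accepts at step $t$. Duplicator reproduces it from column 0 on. If there is no $\mathit{stop}$ up to round $t+2$, she takes $t+3$ as the origin. Otherwise let $y=\mathrm{first}(\mathit{stop})$. She puts $\mathit{show}$ on the whole of row $y+2$ and takes $y+5$ as the origin. Then either $y=1$ or $\mathit{audit}$ holds. She closes all runs in the row of the origin, and she wins both games.

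Suppose that no exact run accepts. Call a round *correct* if its labels satisfy $\mathit{tr}$, the new column starts from $0$, the resulting set of states is consistent, and a decrement is accompanied by a removal. Spoiler switches. After the first incorrect round $t$, he puts $\mathit{stop}$ on the whole of row $t+1$.

Assume that a successful labeling results, with origin $x$. The second disjunct is false. The first would make all rounds up to $x-2$ correct, and Lemma 1 would give an accepting exact run. So $\mathit{audit}$ holds, and the states after round $t$, which all belong to $S$, are consistent.

The members of $S'$ are states after round $t+3$. A column with $k\le5$ labels has age at least $k$, and older columns have age 5. Since ages 1 to 4 all occur, the column with $k$ labels has age exactly $k$ for each $k\le4$. Hence the column begun in round $t$ started from $0$. If it carries $\mathrm{dec}_i$, some older $\mathrm{inc}_i$-column has a status $(b,4)$, and thus was removed in round $t$. So round $t$ was correct, a contradiction.

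**Theorem 4.** *Both synthesis problems are undecidable for $B\bar L$, $\bar B\bar L$, $\bar AB$, and $\bar A\bar B$.*

### 4.3 $A$ or $\bar A$ together with $E$ or $\bar E$

Here the whole computation takes place in a single round.

**Lemma 2.** *Given an ordered automaton with inputs $0,1$, it is undecidable whether Duplicator wins the run game on some word.*

*Proof.* A *test* consists of two sets $\mathit{Left}$ and $\mathit{Right}$ of pairs of colors and a function $\mathrm{len}$ from such pairs to $\{2,3,\infty\}$. Words of length 1 pass the test. A longer word $w$, with first color $a$ and last color $b$, passes if:

- $|w|\ge\mathrm{len}(a,b)$;
- when $(a,b)\in\mathit{Left}$, the word $w$ without its first position passes;
- when $(a,b)\in\mathit{Right}$, the word $w$ without its last position passes.

*From tests to automata.* States $0$ and $H$ have loops for every color, on input 0 only. There are direct transitions from $0$ to $H$ for all colors and inputs.

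For every pair $(a,b)$ with finite $\mathrm{len}(a,b)$, every input $i$, and every *key* among *first*, *middle*, and *last*, add a *route*. This is a fresh path from $0$ to $H$ with $\mathrm{len}(a,b)$ steps, or with three steps if the key is *middle*. Its first step reads $a$, its last step reads $b$, and a middle step reads any color. The key step requires input $i$, and the other steps allow both inputs. Inner states have loops for all colors and inputs. Omit the route for (*first*, 0) if $(a,b)\in\mathit{Left}$, and the route for (*last*, 0) if $(a,b)\in\mathit{Right}$.

We show by induction that Duplicator wins on $w$ iff $w$ passes. Length 1 is clear.

Let $w$ pass. If Spoiler opens at the first position with input 0 and $(a,b)\in\mathit{Left}$, she loops at $0$ and wins by induction. The last position is symmetric. For every other opening, some route for $(a,b)$ has a matching key step. She plays that step, and can then complete the route whatever the inputs are.

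Let $w$ fail. If $|w|<\mathrm{len}(a,b)$, the constant input 1 admits no run. Otherwise, by symmetry, $(a,b)\in\mathit{Left}$ and $w$ without its first position fails. Spoiler opens at that position with input 0.

- If she loops, he wins by induction.
- If she moves to $H$, he wins by playing 1.
- If she enters a route by a step that is not its key, he never again plays the input required by the key.
- If she enters a route by its key step, the route belongs to a pair $(a,b')$ with $b'\ne b$. He then plays only 1. The route would have to end at the last position, which has the wrong color.

*The reduction.* Let non-erasing morphisms $g_1,g_2:J^*\to\Theta^*$ be an instance of Post's correspondence problem [14]. Take disjoint copies $\Theta_0,\Theta_1,\Theta_2$ of $\Theta$. Consider the words $u\#v$, where $v\in\Theta_0^+$ and $u$ is a nonempty sequence of blocks $g_1(j)g_2(j)$, with $g_k(j)$ written in $\Theta_k$.

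Annotate each position with three parities. For $k=1,2$, its *$k$-parity* is that of the number of $\Theta_k$-letters strictly before it. Its *0-parity* is that of the number of $\Theta_0$-letters strictly after it. The annotated words form a regular language. Annotate them further with an accepting run of a finite automaton for it.

The resulting words are characterized by their first color, their last color, and their adjacent pairs. A three-state ordered automaton checks the first two conditions. The third is a test: put all pairs in $\mathit{Left}$ and $\mathit{Right}$, and let $\mathrm{len}$ be 3 on forbidden pairs and 2 elsewhere.

For $k=1,2$, define a test $T_k$ by applying to each pair $(a,b)$ the first rule that fits:

1. if $a\in\Theta_{3-k}$, put the pair in $\mathit{Left}$;
2. if the $k$-parity of $a$ differs from the 0-parity of $b$, put it in $\mathit{Right}$;
3. if $a$ and $b$ are copies of the same letter of $\Theta$, put it in $\mathit{Left}$;
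4. otherwise, set $\mathrm{len}(a,b)=\infty$.

In cases 1–3, $\mathrm{len}(a,b)=2$. The test skips $\Theta_{3-k}$-letters and alternately deletes a $\Theta_k$-letter on the left and its match on the right. So $u\#v$ passes iff the $\Theta_k$-letters of $u$ spell the reverse of $v$.

The product of the four automata is ordered lexicographically. Duplicator wins its game on a word iff she wins all four games. Such a word exists iff the instance has a solution. ∎

We now encode such an automaton with $R\in\{E,\bar E\}$. Take a letter $c$ for each color. In $\bar AR$, an interval *has color* $c$ if it satisfies $\langle\bar A\rangle c$. In $AR$, it has color $c$ if it satisfies $c$.

Let $\mathit{blank}$ say that there is no color and no letter $r_j$. Let $\mathit{ok}$ say that either $\mathit{blank}$ holds, or a letter $\mathit{on}$ holds, there is exactly one color, and the label describes a transition with that color and input $s$. With one more letter $\mathit{mark}$, put
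$$\mathit{goal}=\mathit{mark}\wedge[R]\mathit{ok}\wedge\langle R\rangle r_H,\qquad\mathit{const}=\bigwedge_c([A]c\vee[A]\neg c).$$
If $\mathit{goal}$ holds at an interval, its colored $R$-successors carry a run from $0$ to $H$. The specifications are:

- for $\bar AE$ and $\bar A\bar E$: $\mathit{goal}$;
- for $AE$: $[A]\mathit{const}\wedge\langle A\rangle\mathit{goal}$;
- for $A\bar E$: $[A]\mathit{const}\wedge[A](\mathit{blank}\wedge[\bar E]\mathit{blank})\wedge\langle A\rangle\langle A\rangle\mathit{goal}$.

Suppose that Duplicator wins on a word of length $n$. She writes it on columns $2,\dots,n+1$ in the reading direction and leaves the other columns blank. She plays the run game in row $n+3$, and uses $\mathit{on}$ and the $r_j$ nowhere else. She marks only $[1,n+3]$ for $E$, and only $[n+2,n+3]$ for $\bar E$. The origin is the marked column for $\bar A$, and $0$ for $A$. Apart from the requests that describe her moves in the run game, no request depends on Spoiler's play. So she can be truthful.

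Suppose that Spoiler wins on every word. In a successful play, some column $x$ containing $\mathit{goal}$ is announced before round $x+1$, either as the origin or by a request $\langle A\rangle\mathit{goal}$ that the specification demands. Before each round $y>x$, the colors of the $R$-successors of $[x,y]$ are fixed as well, by earlier rows or by announced requests. In each such round Spoiler uses his winning strategy for the word of those with exactly one color. Thus $\mathit{goal}$ never holds in column $x$.

**Theorem 5.** *Both synthesis problems are undecidable for $AE$, $A\bar E$, $\bar AE$, and $\bar A\bar E$.*

### 4.4 Further undecidable fragments over $\mathbb N$

We now reduce from the existence of an accepting faulty run.

**The fragments $AB$ and $A\bar B$.** Encode the column automaton, and take a letter $z_S$ for each consistent set $S$. Put
$$\mathit{ok}=\mathit{tr}\wedge\bigwedge_S([A]z_S\to\mathit{source}\in S\cup\{0\}),$$
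$$\theta=[A]\mathit{ok}\wedge\langle A\rangle(\mathit{source}{=}0)\wedge\langle A\rangle\langle A\rangle\mathit{acc}\wedge\bigvee_S[A]z_S.$$
The specification is $\langle A\rangle\mathit{init}\wedge\theta\wedge[A]\theta$.

If it holds at $[x,y]$, the columns from $y$ on carry runs from $0$ with consistent sets of states. Spoiler starts switching on them as soon as he sees that label. By Lemma 1, a successful play then yields an accepting faulty run.

Conversely, Duplicator reproduces a fixed accepting lazy run from column 1 on. She fills column $y$ with the single letter $z_S$ for the set $S$ of states before round $y$. She knows all $A$-requests of row $y$ when that round begins.

**The fragment $BL$.** Let every state of the column automaton also remember the preceding state; the automaton remains ordered. Put $\mathit{flag}_S=[L]\neg z_S$ and $\mathit{flag}=\bigvee_S\mathit{flag}_S$. These formulas depend only on the row, and once true they stay true. Let $\mathit{ok}$ be the conjunction of $\mathit{tr}$, $\langle L\rangle\mathit{acc}$, and the following conditions:

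- if $\mathit{flag}_S\wedge\neg\langle B\rangle\mathit{flag}$, then the source is $0$ or remembers a state in $S\cup\{0\}$;
- if $\langle B\rangle\top\wedge[B][B]\bot\wedge\neg\langle B\rangle\mathit{flag}$, then $\mathit{flag}\leftrightarrow\langle B\rangle\mathit{stop}$.

The specification is $[L]\mathit{ok}\wedge\langle L\rangle(\mathit{init}\wedge\neg\mathit{flag})$.

Let it hold at $[x,y]$, and consider the columns after $y$. The flag is false in row $y+2$. By the second condition, it first holds in row $t+2$, where $t>y$ is least with $\mathit{stop}$ on $[t,t+1]$, and it never holds if there is no such $t$.

Spoiler switches. If the states are first inconsistent after round $t$, he plays $\mathit{stop}$ on $[t,t+1]$, and the first condition fails in row $t+2$. So a successful play is consistent throughout. Some column carries $\delta_0$, and it must be the first one because $\delta_0$ has no predecessor. Lemma 1 gives an accepting faulty run.

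Conversely, Duplicator reproduces an accepting lazy run from column 2 on and puts all letters $z_S$ everywhere, with one exception. Let $t\ge2$ be least with $\mathit{stop}$ on $[t,t+1]$, and let $S$ be the set of states after round $t$. She omits $z_S$ from the columns after $t+2$, and announces this from row $t+2$ on. All other $L$-requests are known in advance.

**The fragment $A\bar L$.** Columns now have no visible state, so we represent counters by unfulfilled requests. We may assume that accepting runs execute every $\mathrm{zero}_i$ infinitely often. Indeed, after each accepting instruction we can move each counter to an auxiliary one and back, with a zero test after each transfer. This can preserve the values and cannot lower them.

The specification is $[A][A][\bar L]\mathit{ok}$, which over $\mathbb N$ says that $\mathit{ok}$ holds everywhere. Duplicator has a letter for each instruction, and letters $\mathit{end}$, $\mathit{next}$, $\mathit{alarm}$, $e_{i,0}$, and $e_{i,1}$. The formula $\mathit{ok}$ states the following.

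1. Each interval carries exactly one instruction or $\mathit{end}$. Each row $y$ satisfies $[A]\delta$ for one such letter $\delta=\delta(y)$. Moreover, $[\bar L]\bot\to\delta_0$ and $\mathit{end}\leftrightarrow\langle\bar L\rangle(\mathit{stop}\vee\mathit{alarm})$.
2. Each row is followed by a row $y$ in which $\delta(y)$ is accepting or $\mathit{end}$.
3. If $\delta(y)\ne\mathit{end}$, then row $y$ satisfies $\langle A\rangle\mathit{next}$. If $\delta(y)$ carries $\mathrm{inc}_i$, it also satisfies $\langle A\rangle e_{i,0}\wedge\langle A\rangle e_{i,1}$. We say that column $y$ *owes* a requested letter until it is *paid*, that is, occurs there.
4. In a row with $\delta(y)\ne\mathit{end}$, the letter $\mathit{next}$ is allowed only if $\delta(y)$ is a successor of the instruction of the column. An interval may carry one of $e_{i,0},e_{i,1}$ under $\mathrm{zero}_i$, or under $\mathrm{dec}_i$ without $\mathit{hold}$. It may carry both under $\mathrm{dec}_i$ with $\mathit{alarm}$. Otherwise it carries neither.
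5. The letter $\mathit{alarm}$ is allowed only under a decrement, and only with $\mathit{hold}$.
6. Occurrences of letters in rows with $\delta(y)=\mathit{end}$ are *late*. They are restricted as follows:
   - (a) late occurrences of $\mathit{next}$ all have the same value of $s$;
   - (b) if $\mathit{stop}$ occurred under $\mathrm{zero}_i$, there is no late $e_{i,0}$ or $e_{i,1}$;
   - (c) if alarms occurred under $\mathrm{dec}_i$, all with $s=b$, there is no late $e_{i,b}$.

Item 2 has the form $\langle A\rangle\bigvee[A]\delta$. Item 6 is a Boolean combination of $\langle\bar L\rangle$-formulas; for (c), note that all alarms precede all late rows. Call a column *$i$-full* if it owes both $e_{i,0}$ and $e_{i,1}$.

Spoiler opens each round $y$ at column 0, without $\mathit{stop}$ or $\mathit{hold}$, and learns $\delta(y)$. While $\delta(y)\ne\mathit{end}$, he uses those two letters in three cases only.

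- If $y\ge2$ and $\delta(y)$ is not a successor of $\delta(y-1)$, he plays $\mathit{stop}$. Columns $y-1$ and $y$ both owe $\mathit{next}$. He then plays $s=0$ up to the first late $\mathit{next}$ and $s=1$ afterwards, and wins by (a).
- If $\delta(y)$ carries $\mathrm{zero}_i$ and some column is $i$-full, he plays $\mathit{stop}$ and wins by (b).
- If $\delta(y)$ carries $\mathrm{dec}_i$ and some column is $i$-full, he plays that column without $\mathit{hold}$. It still owes some $e_{i,b}$. He plays $\mathit{hold}$ and $s=b$ on the rest of the row. An alarm now loses by (c), so at most one column ceases to be $i$-full.

A successful play against this strategy never reaches $\mathit{end}$. The numbers of $i$-full columns then form an accepting faulty run.

Conversely, Duplicator follows an accepting lazy run and keeps the number of $i$-full columns at most the value of counter $i$. She requests the letters of item 3 only where it demands them, uses them only to pay, and pays $\mathit{next}$ at once. Under $\mathrm{zero}_i$ no column is $i$-full, so she pays every outstanding $e_{i,b}$.

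Under $\mathrm{dec}_i$, she pays one outstanding $e_{i,b}$ on each column played without $\mathit{hold}$. If Spoiler plays no $\mathit{hold}$, or first lets her pay on an $i$-full column, the invariant is preserved and she raises no alarm. Otherwise let $b$ be the value of $s$ at his first $\mathit{hold}$. The columns played before it are clear for counter $i$. She answers this and every further $\mathit{hold}$ in the row with an alarm and pays both letters if they are owed. On the other columns she pays $e_{i,b}$ if it is owed. At the end of the row, no $e_{i,b}$ is owed.

If $\mathit{end}$ is reached, only one column owes $\mathit{next}$, and she can pay everything within the limits of item 6. If it is not reached, the recurring zero tests let her pay everything. So she is truthful and wins.

**Theorem 6.** *The $\mathbb N$-synthesis problem is undecidable for $AB$, $A\bar B$, $BL$, $A\bar L$, and $A\bar A$.*

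## 5 Decidability over finite linear orders

### 5.1 Configurations

Fix an instance in $A\bar AL\bar L$, $AB\bar BL$, or $E\bar EL\bar L$. For a label $\lambda$, let $\mathrm{req}_R(\lambda)=\{\psi:\langle R\rangle\psi\in\lambda\}$. Let $\mathrm{obs}_R(\lambda)$ be the set of those $\psi$ true under $\lambda$ for which $\langle R\rangle\psi\in\Sigma^T$. A play is *legal* if the following conditions hold.

- All labels of row $y$ have the same sets $\mathrm{req}_A=\alpha(y)$ and $\mathrm{req}_L=\beta(y)$, and $\beta(y+1)\subseteq\beta(y)$. The requests for $E$ and $\bar E$ are correct in each row.
- In column $x$, we have $\mathrm{obs}_A\subseteq\alpha(x)$ if $x\ge1$, and $\mathrm{obs}_L\subseteq\beta(x-1)$ if $x\ge2$. The set $\mathrm{req}_{\bar A}$ is the union of $\mathrm{obs}_{\bar A}$ over row $x$. The set $\mathrm{req}_{\bar L}$ is the union of $\mathrm{obs}_{\bar L}$ over the rows before $x$. These four constraints are the *type* of the column.
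- The set $\mathrm{req}_B$ is the union of $\mathrm{obs}_B$ over the earlier labels of the column. Consecutive labels $\lambda,\lambda'$ of a column satisfy $\mathrm{req}_{\bar B}(\lambda)=\mathrm{req}_{\bar B}(\lambda')\cup\mathrm{obs}_{\bar B}(\lambda')$.

An illegal move loses. The *debts* of column $x$ are the formulas in $\alpha(x)$ and in $\beta(x-1)\setminus\beta(x)$, where these are defined, together with $\varphi$ if $x$ is the origin. A debt is paid by a label of the column that satisfies it.

Unwinding the semantics, a legal play with an origin is successful exactly under the following conditions.

- *Over $\{0,\dots,n\}$:* all debts of columns $0,\dots,n$ are paid, $\beta(n)=\emptyset$, and row $n$ has no $\bar B$-requests.
- *Over $\mathbb N$:* all debts are paid, every $\bar B$-request is satisfied later in its column, and every $\psi\in\bigcap_y\beta(y)$ is satisfied in infinitely many columns.

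The *state* of a column records its type, its unpaid debts, the union of its sets $\mathrm{obs}_B$, and its latest set $\mathrm{req}_{\bar B}$. Legality does not depend on debts.

After round $y$, columns $0,\dots,y-1$ are *started* and column $y$ is *newborn*. The *control* records $\beta(y)$, the union of all sets $\mathrm{obs}_{\bar L}$ so far, whether the origin has been named, and the state of the newborn. We treat the naming of the origin as the last step of a round.

A *configuration* consists of the control and the word of states of the started columns. There are two initial configurations, according to whether $0$ is the origin. Without $E$ and $\bar E$ the order of the columns is irrelevant, and we regard the word as a multiset. We write $c+\kappa$ for $c$ with one more column in state $\kappa$.

A set of such multiset configurations has *cutoff* $K\ge1$ if membership depends only on the control and on the multiplicities capped at $K$. By Dickson's lemma, every set that is *downward closed*, that is, closed under deleting started columns, has a cutoff. Decreasing chains of such sets are finite.

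### 5.2 Cutoffs for a single round

**Lemma 3.** *Suppose that a round or a run game has $n>\ell K$ interchangeable positions, with at most $\ell$ possible answers. A strategy of Duplicator for $n$ such positions yields one for $n+1$, and conversely. Each play of the new strategy differs from a play of the old one by a single such position, whose answer is also given to at least $K$ of the others.*

*Proof.* She follows the old strategy until it proposes, for one of these positions, an answer already given to $K$ of them. This happens within the first $\ell K+1$ of them. To pass from $n$ to $n+1$, she gives that answer and erases the move from the simulated play. To pass from $n+1$ to $n$, she credits the answer to the surplus position and asks the strategy again with the same input. ∎

The next lemma deals with positions that are not interchangeable. Given $K\ge1$, the *profile* of a play counts the uses of each transition, capped at $K$. We add to the run game the requirement that the final profile belong to a given set $\mathcal U$.

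**Lemma 4.** *From an ordered automaton and $K$ one can compute $N$ such that, for all $\mathcal U$, all words $u,v$, all colors $a$, and all $m\ge N$, Duplicator wins on $ua^mv$ iff she wins on $ua^{m+1}v$.*

*Proof.* Let $h=\ell K$, where $\ell$ is the number of transitions. A *situation* consists of the current profile $U$ and a multiset of *gaps* $(p,w,q)$, each a word still to be labeled by a run from $p$ to $q$. A move splits a gap in two. An empty gap must have $p=q$ and is discarded.

We use two facts. *Merging* gaps $(p,w,r)$ and $(r,w',q)$ into $(p,ww',q)$ preserves a win for Duplicator. Also, since the automaton is ordered, a gap $(p,w,p)$ is equivalent to the multiset of its one-letter gaps.

Let $\pi(m)$ be a situation with a distinguished gap $(p,ua^mv,q)$. Its *rank* is $\rho=h-|U|+q-p$, where $|U|$ is the sum of the profile. The rank never increases during a play that she can still win. Both claims below are proved by induction on the number of free positions.

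*Claim 1. If $m\ge4^{\rho+1}$ and she wins $\pi(m+1)$, then she wins $\pi(m)$.*

A move outside $a^m$ is answered as in $\pi(m+1)$, and induction applies. Otherwise the move leaves $ua^j$ on its left and $a^{j'}v$ on its right, and by symmetry $j\le j'$. Then $j'\ge4^\rho$. Take a winning answer to the move in $\pi(m+1)$ that leaves $ua^j$ and $a^{j'+1}v$, and distinguish the right-hand gap. If the rank drops, she copies the answer and induction applies.

If the rank does not drop, the answer is a loop at $p$ and $U$ is unchanged. So she wins the situation with gaps $(p,ua^j,p)$ and $(p,a^{j'+1}v,q)$. There, repeat the same input at the first position of the second gap. A winning answer, with target $r$, leaves the gaps $(p,ua^j,p)$ and $(r,a^{j'}v,q)$. Giving this second answer to the original move in $\pi(m)$ produces exactly the same situation.

For the converse we refine the rank. The *left deficit* is $h+2$ if $u$ is nonempty. Otherwise it is $\max(0,h+1-k)$, where $k$ is the number of gaps $(p,a,p)$. The *right deficit* is defined symmetrically. Let $\mu$ be $(2h+5)\rho$ plus the two deficits. Any drop of the rank lowers $\mu$.

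*Claim 2. If $m\ge4^{\mu+1}$ and she wins $\pi(m)$, then she wins $\pi(m+1)$.*

If the left deficit is 0, Lemma 3 lets us add a gap $(p,a,p)$ to $\pi(m)$, and merging gives $\pi(m+1)$. The right deficit is symmetric. So assume that both are positive.

A move outside $a^{m+1}$ is answered as in $\pi(m)$. Induction applies unless $\mu$ increases. Up to symmetry, this happens only if $u$ is empty, the move uses up a gap $(p,a,p)$, and $U$ is unchanged. In that case the resulting situation arises from $\pi(m)$ by merging, so she wins it.

Otherwise the move leaves $ua^j$ and $a^{j'+1}v$, and by symmetry $j\le j'+1$. Then $j'\ge4^\mu$. She copies a winning answer to the move in $\pi(m)$ that leaves $ua^j$ and $a^{j'}v$. If the rank drops, induction applies. If not, the answer is a loop at $p$ and $U$ is unchanged. When $ua^j$ is empty, the resulting situation is $\pi(m)$ itself. When it is nonempty, we split $(p,ua^j,p)$ into one-letter gaps. The left deficit drops, and induction applies.

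Thus $N=4^{(2h+5)(h+H+1)}$ works. ∎

A round of the synthesis game is a run game whose colors are column states and whose transitions carry labels. The automaton records $\alpha$ and $\beta$, which are constant along the row, and the $E$- and $\bar E$-requests, which change monotonically. Fresh states $0$ and $H$ enforce the conditions at the two ends.

Let $\mathrm{Pre}(X)$ be the set of multiset configurations from which Duplicator can force a legal round ending in $X$. If $X$ has cutoff $K$, the profile determines whether she can end the round in $X$. Hence Lemma 4 gives a cutoff for $\mathrm{Pre}(X)$, and this set can be computed by solving finitely many finite games.

### 5.3 The three maximal fragments

Call a configuration *final* if it meets the success condition for finite orders. Let $W$ be Duplicator's winning region in the finite game.

**Lemma 5.** *For multiset configurations, finite synthesis is decidable on any class of instances in which $W$ always has a cutoff.*

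*Proof.* Run two searches in parallel. The first looks for a strategy that wins within a bounded number of rounds. By König's lemma, it succeeds if she wins. The second looks for a set $Z$ with a cutoff that contains the initial configurations, contains no final one, and is disjoint from $\mathrm{Pre}$ of its complement. Such a set shows that she loses. If she loses, the complement of $W$ is such a set. ∎

**The fragment $AB\bar BL$.** As in [11], the winning region is downward closed, and this holds in both games. At the end of each round, Duplicator imagines moves of Spoiler on the deleted columns. These do not affect $\alpha$ and $\beta$, which are already fixed. So Lemma 5 applies.

**The fragment $A\bar AL\bar L$.** Here deleting a column may deprive her of a witness for a past request. Write a state as $(t,P)$, with type $t$ and debts $P$. Let $W_n$ be the set of configurations from which she wins within $n$ rounds. It is closed under deleting debts.

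Let $\ell$ be the number of labels, and put $M_{-1}=1$ and $M_j=(2^j+\ell+1)M_{j-1}$. Call $(t,P)$ *rich* in $c$ if at least $M_{|P|}$ started columns have type $t$ and debts contained in $P$. Debts only shrink, so a rich state stays rich.

We show by induction on $n$ that, if $\kappa=(t,P)$ is rich in $c$ and $c+\kappa\in W_n$, then $c\in W_n$. This is clear if $c+\kappa$ is final. Otherwise, by deleting debts, we may assume that $P$ is minimal with $(t,P)$ rich. Then $c$ has more than $\ell M_{|P|-1}$ columns in state $\kappa$.

Use Lemma 3, with $K=M_{|P|-1}$, to transfer her first round from $c+\kappa$ to $c$. Corresponding plays use the same set of labels, so they reach the same control. They end in configurations $c'$ and $c'+\kappa'\in W_{n-1}$. Either $\kappa'=\kappa$, or $\kappa'$ has fewer debts and occurs at least $M_{|P|-1}$ times in $c'$. In both cases $\kappa'$ is rich in $c'$, so $c'\in W_{n-1}$.

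Let $M$ be the largest threshold used. Write $c\preceq d$ if the controls agree and, for each state $\kappa$, either $c(\kappa)=d(\kappa)$ or $M\le c(\kappa)\le d(\kappa)$. This is a well-quasi-order, and we have shown that the complement of $W$ is upward closed for it. That complement has finitely many minimal elements, so $W$ has a cutoff and Lemma 5 applies.

**The fragment $E\bar EL\bar L$.** The following argument covers both games, and it also covers $\bar AL\bar L$.

Give each newborn a mark for every $\psi$ with $\langle L\rangle\psi\in\Sigma^T$. When a label in a column marked for $\psi$ satisfies $\psi$, record a *hit* in the control, and erase that mark from all started columns at the end of the round. Then $\psi$ is satisfied in infinitely many columns iff it is hit infinitely often.

In $E\bar EL\bar L$, the word of states has a computably bounded number of constant blocks. Indeed, types change monotonically, marks occupy suffixes, and each debt belongs to only one column. In $\bar AL\bar L$ we obtain such a word by sorting the multiset.

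Cap the block lengths at the number $N$ given by Lemma 4 for $K=1$. The *outcome* of a round is the set of pairs of a state and a label used in it. By Lemma 4, the capped configuration determines which families of outcomes Duplicator can force. Together with the outcome and her decision about the origin, it also determines the next capped configuration. This is because a state with debts belongs to a single column, and marks are erased uniformly.

The game is therefore equivalent to one on a finite graph, in which she chooses a family that she can force and Spoiler chooses a member. The winning condition is a reachability condition for finite orders and an $\omega$-regular condition for $\mathbb N$. Such games are decidable [5].

**Theorem 7.** *Finite synthesis is decidable for $AB\bar BL$, $A\bar AL\bar L$, and $E\bar EL\bar L$. The $\mathbb N$-synthesis problem is decidable for $E\bar EL\bar L$ and $\bar AL\bar L$.*

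## 6 Decidability of $B\bar B$, $\bar BL$, and $AL$ over $\mathbb N$

From now on, $W$ is the winning region of the $\mathbb N$-game. As noted in Section 5.3, it is downward closed for these fragments.

### 6.1 The fragment $B\bar B$

Consider the game on a single column, in which Duplicator must be truthful and satisfy $\varphi$ somewhere. It is $\omega$-regular, hence determined and decidable [5]. Its winner wins the synthesis game by using the same strategy in every column.

### 6.2 The fragment $\bar BL$

Call a column *ordinary* if it has no debts and its type allows exactly the $L$-observations in the current $\beta$. A control is *steady* if the newborn is ordinary. In every legal play, the control is eventually constant and steady.

The state of a started ordinary column is its set of $\bar B$-requests. Number these sets $1,\dots,m$ so that the number never increases along a column. Under a steady control, a label that is legal for an ordinary column is also legal for the newborn and leads to the same state. So Duplicator may treat the newborn as a started column in any ordinary state. This is the property that fails for $BL$.

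Let $d$ be a steady configuration with an ordinary started column. A *trial* at $d$ is a round played on the started columns only, with one of the following tasks.

1. If the origin is unnamed or some debt is unpaid, there is a task that no label fulfills.
2. For a column $z$ with a request $\langle\bar B\rangle\psi$, the task is to satisfy $\psi$ at $z$.
3. For $\psi\in\beta$ and an ordinary column $z$, the task is to satisfy $\psi$ at $z$. Here she may also give $z$ any label that satisfies $\psi$ and is legal for the newborn.

She *passes* the trial *within* $X$ if she can force it to end in $X$ with the task fulfilled, or the control changed, or the state of some column changed.

**Lemma 6.** *At every such $d\in W$, she passes all trials within $W$.*

*Proof.* Suppose that a strategy $\tau$ of Spoiler wins a trial. Against her winning strategy from $d$, he plays $\tau$ on the columns of $d$ in every round, and plays the later columns afterwards. For task 3, he instead plays the later columns just before $z$, with the input intended for $z$. If one of the answers satisfies $\psi$, he passes it to $\tau$ as the answer at $z$, and plays $z$ last.

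The result of the trial arises from the real configuration by deleting columns, so it lies in $W$. As $\tau$ wins the trial, nothing has changed and the task is unfulfilled. This repeats forever. In task 1 the origin or a debt is neglected. In task 2 a request is never satisfied. In task 3 no later column ever satisfies $\psi$. Each case contradicts the choice of her strategy. ∎

Let $X_0$ contain all configurations. Consider those members of $X_n\cap\mathrm{Pre}(X_n)$ at which she passes within $X_n$ every trial that is defined. Let $X_{n+1}$ be the largest downward closed subset of them. It is computable by Lemma 4, giving $z$ a color of its own. The chain stabilizes at a set $X$, and $W\subseteq X$ by Lemma 6.

We show that $X\subseteq W$. Let $K$ be a cutoff of $X$. Duplicator works on one goal at a time, in a fair order, and plays at least one round between goals. The goals are:

- to name the origin and pay all debts;
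- to satisfy a given $\bar B$-request of a given column;
- to satisfy a given $\psi\in\beta$ at a newborn, unless $\psi$ leaves $\beta$.

If the control is not steady, or fewer than $mK$ started columns are ordinary, she just stays in $X$. Otherwise let $N_j$ count the ordinary started columns in states at most $j$, and let $a$ be the least $j$ with $N_j\ge jK$. The current configuration $c$ has at least $K$ columns in state $a$, so $c+a\in X$. She treats the newborn as a column in state $a$ and plays the trial at $c+a$ for her goal. In task 3 she takes the newborn as $z$.

Suppose that some goal is never reached. Eventually the control is constant, every round is a trial, and the finitely many non-ordinary columns no longer change. So some ordinary column changes state in every round.

The numbers $N_j$ never decrease. Hence $a$ is eventually constant, and so is each $N_j$ with $j<a$, being smaller than $jK$. From then on no new column enters the states above $a$, so the columns there eventually stop changing. But a change from a state $b\le a$ increases $N_{b-1}$. This is a contradiction. Every goal is thus reached, and $X=W$.

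### 6.3 The fragment $AL$

We first solve the *plain* game, in which Duplicator announces $\alpha$ and $\beta$ before the round starts. Let $W_{\mathrm p}$ be its winning region.

From a given configuration, call the started columns *senior* and all later columns *junior*. Consider the following tasks, each lasting at least one round:

- name the origin, if necessary, and pay all debts of the senior columns;
- for a given $\psi$ with $\langle L\rangle\psi\in\Sigma^T$, satisfy $\psi$ in a junior column or have $\psi\notin\beta$.

Let $\Phi(X)$ consist of those $c\in X$ from which, for each task, she can force its completion while staying in $X$. The operator $\Phi$ is monotone. It preserves closure under deleting columns and under deleting their debts. Its greatest fixed point is $W_{\mathrm p}$: a winning strategy completes every task, and from a fixed point she wins by cycling through the tasks. The iteration from the set of all configurations stabilizes by Dickson's lemma. It remains to compute $\Phi$.

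**Lemma 7.** *If $X$ has a given cutoff $K$ and is closed under deleting debts, then $\Phi(X)$ is computable.*

*Proof.* Fix a task, and include seniority in the states. Let $Y_n\subseteq X$ be the set from which she completes the task within $n$ rounds while staying in $X$, so that $Y_0=\emptyset$. Each $Y_n$ is closed under deleting debts. Let $\ell$ be the number of labels, and put $M_{-1}=K$ and $M_j=\ell M_{j-1}+1$.

We show by induction on $n$ that, if $\kappa$ has $j$ debts and $c(\kappa)\ge M_j$, then $c\in Y_n$ iff $c+\kappa\in Y_n$. Suppose that one of the two lies in $Y_{n+1}$. Take her announcement and her strategy for its first round, and make the same announcement in the other configuration. Every input admits a legal label for $\kappa$. Call such a label *useful* if it pays a debt, or if $\kappa$ is junior and the label satisfies the formula $\psi$ of the task.

*Case 1: some input admits no useful label.* She simulates a play in which Spoiler begins by giving this input to all $\kappa$-columns. They all stay in state $\kappa$. She answers the real $\kappa$-columns with any legal labels, and follows the simulation on the other columns.

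The real result arises from the simulated one by adding or deleting one $\kappa$-column, with at least $M_j$ remaining, and then deleting debts. This preserves membership in $Y_n$ by induction. It also preserves membership in $X$ and completion of the task.

*Case 2: every input admits a useful label.* We may assume that she gives only useful labels to $\kappa$-columns, since replacing a useless one can only delete debts or complete the task. Apply Lemma 3 with threshold $M_{j-1}$. Corresponding plays differ by one column, whose label is shared by at least $M_{j-1}\ge K$ other $\kappa$-columns. So they agree on membership in $X$ and on completion of the task. If the task is not completed, that label pays a debt. The new state then has fewer than $j$ debts, and induction applies.

All the sets $Y_n$ therefore have a common, known cutoff. They form an increasing chain in a finite lattice, and each is computed from the previous one by solving finitely many finite games. By König's lemma, their union is the set from which she can complete the task. ∎

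So we can compute $W_{\mathrm p}$ and a cutoff $K$ for it. Clearly $W_{\mathrm p}\subseteq W$. Conversely, if $c+\kappa\in W$, then $c\in W_{\mathrm p}$: she imagines that Spoiler opens every round on the additional column, and reads her announcement off her answer.

Hence $W$ and $W_{\mathrm p}$ agree on all configurations in which some state occurs more than $K$ times. Every legal play reaches such a configuration within a computable number of rounds, and the game up to that point is finite.

**Theorem 8.** *The $\mathbb N$-synthesis problem is decidable for $B\bar B$, $\bar BL$, and $AL$.*

*Proof of Theorem 2.* The positive entries are Theorems 7 and 8. For the negative ones, satisfiability is a special case of synthesis. By Theorem 1, we may thus assume that the fragment is contained in $A\bar AB\bar BL\bar L$ or in $A\bar AE\bar EL\bar L$.

- Suppose that it contains $E$ or $\bar E$. Then Theorem 5 applies unless it is contained in $E\bar EL\bar L$.
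- Suppose that it contains $B$ or $\bar B$. Then Theorem 4 applies unless it is contained in $AB\bar BL$. In that case, Theorem 6 applies over $\mathbb N$ unless it is contained in $B\bar B$ or $\bar BL$.
- Otherwise it is contained in $A\bar AL\bar L$. Then Theorem 6 applies over $\mathbb N$ unless it is contained in $AL$ or $\bar AL\bar L$. ∎

## 7 Conclusion

We have determined which fragments of HS have a decidable synthesis problem, in the sense of Definition 1, over finite linear orders and over $\mathbb N$. Undecidability already appears in fragments whose satisfiability problem is NP-complete. On the other hand, five maximal fragments allow one to decide whether a non-terminating system exists. The exact complexity of the decidable cases is not addressed here, nor are the corresponding classifications with point intervals or with an equivalence relation.
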